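# Nonsmooth Stochastic Black-Box Bilevel Optimization with Near-Linear Query Complexity in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman distances were brought into black-box bilevel optimization to handle general geometries, but the available query bounds are Euclidean. We study the problem when smoothness, noise and stationarity in the $d_1$ upper-level variables are measured in an arbitrary norm. The lower level is smooth and strongly convex in $d_2$ Euclidean variables. Samples are smooth, with an arbitrarily large known constant, and may be evaluated repeatedly. Only evaluations are counted.

For every norm, $\tilde O((d_1+d_2)\epsilon^{-4})$ evaluations give a point whose expected stationarity measure is at most $\epsilon$. For every norm, some constrained instances require $\tilde\Omega(d_1\epsilon^{-4})$ evaluations, provided $d_1$ and $1/\epsilon$ exceed a fixed power of $\log(d_1/\epsilon)$. In this range, and for $d_2\le d_1$, all norms therefore have the same query complexity up to logarithms.

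The upper bound rests on a result of independent interest. The mean of random convex functions of bounded oscillation on any convex body in $\mathbb R^d$ can be minimized to every relative accuracy $\epsilon\in(0,1]$ from $\tilde O(d/\epsilon^2)$ values.

## 1 Introduction

Bilevel optimization models hyperparameter tuning, data reweighting and representation learning. Its stochastic composite form is

$$\min_{x\in\mathcal X}\ \Phi(x)=F(x)+h(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y).\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^{d_1}$ and $h$ are convex, $f=\mathbb E f(\cdot;\xi)$ may be nonconvex, and $g=\mathbb E g(\cdot;\zeta)$ is strongly convex in $y$. In the black-box setting, only values of the sampled functions are available.

Aghasi & Ghadimi (2024) analyzed a fully zeroth-order method for $h=0$. The BreZOSBA method (Anonymous), which is our starting point, treats nonsmooth $h$ by mirror descent with a Bregman distance. Later work reports linear dimension dependence for $h=0$. Table 1 summarizes these bounds.

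**Table 1:** Reported query complexities, converted to an unsquared stationarity tolerance $\epsilon$. The precise assumptions and criteria differ between rows.

| Reference | Norm on $x$ | Nonsmooth $h$ | Queries |
|---|---|---|---|
| Aghasi & Ghadimi (2024) | Euclidean | no | $\tilde O((d_1+d_2)^4\epsilon^{-6})$ |
| BreZOSBA | Euclidean | yes | $O(d_1(d_1+d_2)^2\epsilon^{-4})$ |
| Aghasi et al. (2025); Rando & Vaiter (2026) | Euclidean | no | $O((d_1+d_2)\epsilon^{-4})$ |
| Xia & Yuan (2026), single level | Euclidean | – | $\Omega(d_1\epsilon^{-4})$ |
| **Theorem 2** | every norm | yes | $\tilde O((d_1+d_2)\epsilon^{-4})$ |
| **Theorem 3** | every norm | – | $\tilde\Omega(d_1\epsilon^{-4})$ |

The earlier bounds do not answer the question that a Bregman distance raises: *how does the query cost depend on the geometry?* Data weights in a box suggest the $\ell_\infty$ norm, and weight matrices suggest the spectral norm. Converting such a problem to Euclidean terms can multiply the variance by $d_1$, on top of the factor $d_1$ paid for estimating gradients.

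We show that, under the assumptions of Section 3.2, geometry changes the cost only by logarithmic factors.

1. A convex stochastic problem with oscillation bounded in mean square can be solved on any convex body with $\tilde O(d/\epsilon^2)$ values, at every accuracy (Theorem 1). At constant accuracy, nearly linearly many values suffice.
2. Problem (1) can be solved in any norm with $\tilde O((d_1+d_2)\epsilon^{-4})$ values (Theorem 2).
3. In each norm, $\tilde\Omega(d_1\epsilon^{-4})$ values are necessary on a suitable constraint set, once $d_1$ and $1/\epsilon$ exceed a fixed power of $\log(d_1/\epsilon)$ (Theorem 3).

These are oracle bounds in exact arithmetic. We make no claim about running time.

## 2 Related Works

### 2.1 Zeroth-Order Optimization

Duchi et al. (2015) and Shamir (2017) developed two-point mirror descent. Their bounds give about $d/\epsilon^2$ evaluations on the Euclidean ball, but about $d^2/\epsilon^2$ for $\ell_\infty$-Lipschitz functions on the cube. Dorn et al. (2026) treat general geometries by norm conversion. For noiseless convex functions, Protasov (1996) uses $\tilde O(d^2)$ values, which Kerger (2026) shows to be necessary for deterministic methods at accuracy of order $d^{-1/2}$. Axelrod et al. (2020) obtain $\tilde O(d/\epsilon^2)$ for submodular minimization by exploiting submodularity.

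Our estimator combines three known ideas:

- compressed sensing of gradients (Wang et al., 2018; Cai et al., 2022);
- recovery guarantees in terms of Gaussian width (Plan et al., 2017);
- debiasing by a randomized telescoping sum (Rhee & Glynn, 2015).

Our lower bound follows the hidden-chain method of Carmon et al. (2020) and Arjevani et al. (2023). The closest result is the Euclidean bound of Xia & Yuan (2026), which also covers unconstrained problems.

### 2.2 Bregman Distance-Based Methods

Huang et al. (2022) use Bregman distances in gradient-based bilevel optimization. Sampling in the local ellipsoid of a barrier goes back to Abernethy et al. (2008). We use the entropic barrier of Bubeck & Eldan (2019).

The usual self-concordance analysis requires updates of bounded local norm. Our estimator occasionally makes much longer updates, and a Bernstein inequality (Lemma 1) controls them. The covering estimate in its proof is a relative, with logarithmic loss, of the generalized dual Sudakov inequality proposed by Mendelson et al. (2019). Related covering estimates appear in arXiv:2612.43060.

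## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $Z$ for a standard Gaussian vector. A measure is isotropic if it has mean $0$ and covariance $I$. We put $\operatorname{osc}\phi=\sup\phi-\inf\phi$. Unless stated otherwise, $C,c>0$ are universal constants that may change from line to line.

For a convex body $K$ with $0$ in its interior, let $\|x\|_K=\inf\{t>0:x\in tK\}$ and $b(v)=\max_{x\in K}\langle v,x\rangle$.

If a norm $M$ satisfies $\mathbb EM(Z)\le A$, then Jensen's inequality gives, for every orthogonal projection $P$,

$$\mathbb EM(PZ)\le A,\qquad\text{and hence}\qquad M(v)\le 2A|v|.\tag{2}$$

### 3.2 Problem Setting

Fix any norm $\|\cdot\|$ on $\mathbb R^{d_1}$, with dual norm $\|\cdot\|_*$. Pairs $(x,y)$ carry the norm $\|x\|+|y|$, and derivatives carry the induced norms.

The algorithm knows the closed convex set $\mathcal X$, the continuous convex function $h:\mathcal X\to\mathbb R$, an open convex set $\mathcal U\supseteq\mathcal X$, and the constants below. The functions are defined on $\mathcal U\times\mathbb R^{d_2}$. A **query** returns one value $f(x,y;\xi)$ or $g(x,y;\zeta)$ on this set, for a fresh or previously drawn sample.

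**Assumption 1.** The maps $f,\nabla f,\nabla g,\nabla^2g$ are $L$-Lipschitz, and $g(x,\cdot)$ is $\mu_g$-strongly convex. The starting points satisfy $\Phi(x^1)-\inf_{\mathcal X}\Phi\le\Delta$ and $|y^0-y^*(x^1)|\le\Delta$.

**Assumption 2.** At every point, $\nabla f(\cdot;\xi)$, $\nabla g(\cdot;\zeta)$ and $\nabla^2g(\cdot;\zeta)$ are unbiased, with mean squared error at most $\sigma^2$.

**Assumption 3.** These three sample derivatives are Lipschitz, with a random constant whose second moment is at most $\bar L^2$.

Assumptions 1 and 2 are general-norm versions of the standard ones. Assumption 3 is not among those stated for BreZOSBA. It only determines finite-difference lengths, and our query bound does not depend on $\bar L$.

### 3.3 Log-Concave Measures and the Entropic Barrier

For a convex body $K\subset\mathbb R^d$, let $\mu_\theta$ have density proportional to $e^{\langle\theta,x\rangle}$ on $K$. Put $\Psi(\theta)=\log\mathbb E_{\mu_0}e^{\langle\theta,X\rangle}$. The convex conjugate $\Psi^*$ is the entropic barrier. We use the following known results.

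**Proposition 1.**

(a) (Bizeul & Klartag, 2025, Theorem 1.5; one direction is due to Eldan and Lehec.) Let $X\in\mathbb R^d$ be isotropic and log-concave, and let $M\ge0$ be convex and positively homogeneous. Then $\mathbb EM(X)$ and $\mathbb EM(Z)$ agree within a factor $C\log(3d)$.

(b) (Klartag & Lehec, 2025.) A log-concave density on $\mathbb R^j$ with covariance $sI$ is at most $(C/s)^{j/2}$.

(c) (Prékopa, Borell and Brascamp–Lieb; see Brazitikos et al., 2014.) Marginals of log-concave measures are log-concave. A real log-concave $Y$ satisfies $\mathbb EY^2\le C(\mathbb E|Y|)^2$. An isotropic log-concave $X$ satisfies $\log\mathbb Ee^{\langle v,X\rangle}\le C|v|^2$ for $|v|\le c$. If $Q\succ0$, a density equal to $e^{-\langle x,Qx\rangle/2}$ times a log-concave function has covariance at most $Q^{-1}$.

(d) (Bubeck & Eldan, 2019.) The barrier $\Psi^*$ is self-concordant. In particular, if $\mu_\theta$ has mean $x$ and covariance $\Sigma$, then $x+\Sigma^{1/2}B_2\subseteq K$.

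(e) (The $\ell$-position; see Pisier, 1989.) Every norm on $\mathbb R^d$ admits linear coordinates in which $\mathbb E\|Z\|$ and $\mathbb E\|Z\|_*$ are at most $C\sqrt d\log(3d)$.

## 4 Zeroth-Order Bilevel Algorithm via the Entropic Barrier

We first construct a solver for random convex functions $\phi$ on a convex body $K\subset\mathbb R^d$ with $\mathbb E(\operatorname{osc}\phi)^2\le S^2$. For a horizon $T$, set

$$\ell=\log(3dT),\qquad \eta=S^{-1}\sqrt{d/(\ell^3T)}.$$

### 4.1 A Multilevel Gradient Estimator

The estimator is designed around the following lemma. All proofs are in the appendices.

**Lemma 1 (Bernstein inequality).** *Let $X$ be isotropic and log-concave, with compact support in $\mathbb R^d$. There is a norm $N$ with $\mathbb EN(Z)\le C\log^3(3d)$ such that*

$$\log\mathbb Ee^{\langle v,X\rangle}\le C\log^3(3d)\,|v|^2\qquad\text{whenever }N(v)\le1.$$

Proposition 1(c) gives such a bound only for $|v|\le c$. The unit ball of $N$ has radius $\tilde\Omega(\sqrt d)$ in most directions.

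Choose affine coordinates in which the current measure $\mu_\theta$ is isotropic, so that $B_2\subseteq K$. With $N$ from Lemma 1, define the norm

$$M(v)=N(v)+\|v\|_K+\|-v\|_K.$$

Since $\|X\|_K\le1$, Proposition 1(a) gives $\mathbb EM(Z)\le A:=C\ell^3$, where we take $C\ge1$. Since $\langle v,x\rangle\le b(v)\|x\|_K$,

$$|v-v'|^2=\langle v,v-v'\rangle+\langle v',v'-v\rangle\le\big(b(v)+b(v')\big)M(v-v').\tag{3}$$

Let $J=\lceil\log_2d\rceil$, $k_j=2^j\lceil CA^2\ell\rceil$ and $\bar R=1/(2\eta A)$. Put $p_j=2^{-j-1}$ for $j<J$ and $p_J=2^{-J}$. The estimator uses one sample $\phi$.

1. Draw a level $I\in\{0,\dots,J\}$ with law $(p_j)$, and draw $u$ uniformly from $B_2/(4T)$. For a small $\tau$ fixed in Appendix B, define
$$\partial(z)=\frac{|z|}{\tau}\big[\phi(u+\tau z/|z|)-\phi(u)\big].$$
2. Set $v_{-1}=0$ and compute $v_0,\dots,v_I$. For $j<J$, draw fresh standard Gaussians $Z_1,\dots,Z_{k_j}$ and set
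$$a_j=v_{j-1}+\frac1{k_j}\sum_i\big(\partial(Z_i)-\langle v_{j-1},Z_i\rangle\big)Z_i,\qquad v_j\in\arg\min_v\big\{M(v-a_j)+2^{-j}b(v)\big\}.$$
For $j=J$, use the coordinate vectors and set $v_J=a_J=(\partial(e_i))_{i\le d}$.
3. Level $j$ *passes* if $b(v_j)\le\bar R$ and $M(v_j-v_{j-1})\le2^{-j}A\bar R$. Return $\hat v=(v_I-v_{I-1})/p_I$ if levels $0,\dots,I$ all pass. Otherwise return $\hat v=0$.

The number of evaluations depends only on $I$ and has mean $O(\ell^8)$. Rare samples are evaluated at least $d$ times.

### 4.2 Mirror Descent for Upper-Level Variables

**Algorithm 1 (convex solver).** Set $\theta_1=0$. For $t=1,\dots,T$:

1. Let $x_t$ and $\Sigma_t$ be the mean and covariance of $\mu_{\theta_t}$.
2. Draw a fresh sample $\phi_t$, and compute $\hat v_t$ in the coordinates $\Sigma_t^{-1/2}(x-x_t)$.
3. Set $\theta_{t+1}=\theta_t-\eta\Sigma_t^{-1/2}\hat v_t$.

Return $\bar x=T^{-1}\sum_tx_t$.

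This is mirror descent with the Bregman distance of $\Psi^*$. We use it to solve each upper-level subproblem. Let $r_z=L/\mu_g$ and $\Gamma=1+(L+\sigma)(1+r_z)$. Let $L_F\ge1$ be a Lipschitz constant of $\nabla F$, and put $r=\epsilon/(2L_F)$.

**Algorithm 2 (bilevel solver).** For $t=1,\dots,T'=\lceil4\Delta/(\epsilon r)\rceil$:

1. Starting from $y^{t-1}$, take $O(\epsilon^{-2})$ stochastic gradient steps on $g(x^t,\cdot)$, using coordinate finite differences. Call the result $y^t$.
2. In the same way, with projection onto $r_zB_2$, compute an approximate minimizer $z^t$ of $\frac12\langle z,\nabla^2_{yy}g(x^t,y^t)z\rangle-\langle\nabla_yf(x^t,y^t),z\rangle$.
3. Let $B_t=\{x\in\mathcal X:\|x-x^t\|\le r\}$ and $K_t=\{x\in B_t:h(x)\le\min_{B_t}h+2\Gamma r\}$. Obtain $x^{t+1}$ by running Algorithm 1 on $K_t$, within its affine hull, to expected error $\epsilon r/4$ for
$$\phi(x)=\big\langle\nabla_xf(x^t,y^t;\xi)-\nabla^2_{xy}g(x^t,y^t;\zeta)z^t,\ x-x^t\big\rangle+h(x).\tag{4}$$
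Each value of $\phi$ is approximated with six queries.

Return a uniformly random one of $x^1,\dots,x^{T'}$.

## 5 Convergence Analysis

We use the trust-region stationarity measure (see Cartis et al., 2011)

$$\chi_r(x)=\frac1r\max_{x'\in\mathcal X,\ \|x'-x\|\le r}\big\{\langle\nabla F(x),x-x'\rangle+h(x)-h(x')\big\}.$$

It is nonincreasing in $r$ by convexity. It equals $\|\nabla F(x)\|_*$ when $\mathcal X=\mathbb R^{d_1}$ and $h=0$.

**Lemma 2.** *The estimator always satisfies $N(\eta\hat v)\le1$. Moreover, $\mathbb E|\hat v|^2\le C\ell S^2$, and for every $x\in K$,*

$$\mathbb E[\phi(0)-\phi(x)]\le\mathbb E\langle\hat v,-x\rangle+C\eta\ell^3S^2+CS/\sqrt T.$$

**Theorem 1.** *Let $K\subset\mathbb R^d$ be any convex body. Let $\phi$ be a random convex function on $K$ with finite mean $\bar\phi$ and $\mathbb E(\operatorname{osc}\phi)^2\le S^2$, whose samples can be evaluated repeatedly. For every $\epsilon\in(0,1]$, Algorithm 1 can be run with at most $Cd\epsilon^{-2}\log^{13}(3d/\epsilon)$ evaluations, all in $K$, so that*

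$$\mathbb E\bar\phi(\bar x)-\inf_K\bar\phi\le\epsilon S.$$

*The same holds for inexact values if the algorithm may prescribe any positive bound on their expected absolute error.*

**Remark 1.** On the cube, $\Omega(d/\epsilon^2)$ samples are needed even when each reveals its whole gradient (Agarwal et al., 2012). There, a function value is as useful as a gradient up to logarithms. For noiseless functions, Theorem 1 improves on $\tilde O(d^2)$ polynomially whenever $\epsilon\ge d^{-1/2+c}$.

**Theorem 2.** *Under Assumptions 1–3, for every norm and every $\epsilon\in(0,1]$, Algorithm 2 returns $\hat x\in\mathcal X$ with $\mathbb E\chi_\epsilon(\hat x)\le\epsilon$ after at most*

$$C\big(d_1\log^{13}(3d_1/\epsilon)+d_2\big)\epsilon^{-4}$$

*queries. Here $C$ depends only on $L,\mu_g,\sigma,\Delta$.*

**Remark 2.** This controls the first moment of every Bregman gradient mapping. Let $\psi$ be differentiable and $\rho$-strongly convex for $\|\cdot\|$. Let $x^+$ minimize $\langle\nabla F(x),\cdot\rangle+h+\mathcal B_\psi(\cdot,x)/\alpha$ over $\mathcal X$, where $\mathcal B_\psi$ is the Bregman distance. Optimality gives

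$$\langle\nabla F(x),x-x^+\rangle+h(x)-h(x^+)\ge\rho\|x^+-x\|^2/\alpha.$$

Monotonicity of $\chi_r$ then gives $\|x^+-x\|/\alpha\le\max\{\chi_\epsilon(x)/\rho,\ \epsilon/\alpha\}$.

## 6 Lower Bound

No choice of norm improves the upper-level term by more than logarithmic factors.

**Theorem 3.** *Let $\|\cdot\|$ be any norm on $\mathbb R^{d_1}$, let $\epsilon\in(0,1]$, and put $\ell=\log(3d_1/\epsilon)$. Suppose $\min\{d_1,1/\epsilon\}\ge C\ell^6$. There are sets $\mathcal X\subset\mathcal U$ with the following property. For every randomized algorithm making at most*

$$c\,d_1\epsilon^{-4}\ell^{-20}$$

*queries in $\mathcal U\times\mathbb R^{d_2}$, with arbitrary adaptive reuse of samples, there is an instance on which its output $\hat x\in\mathcal X$ has $\mathbb E\chi_\epsilon(\hat x)>\epsilon$. The instance satisfies Assumptions 1–3 with $h=0$, $L=\mu_g=\sigma=\Delta=1$ and $\bar L=1/\epsilon$.*

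The usual chain constructions can have many active links at once, and their curvatures can add up in a non-Euclidean norm. We arrange the links in a binary tree whose active weights sum to at most one at each height.

**Remark 3.** Theorems 2 and 3 match up to logarithms when $d_2\le d_1$ and $\bar L$ is unrestricted. We do not claim optimality in $d_2$, for $\bar L=O(1)$, or for unconstrained problems in each norm.

## 7 Conclusion

For constrained stochastic black-box bilevel problems with $d_2\le d_1$, in the range of Theorem 3, the query complexity is $\tilde\Theta(d_1\epsilon^{-4})$ in every norm. It is attained by the entropic Bregman distance together with a random number of evaluations per sample. The same method minimizes bounded convex functions on any convex body to constant relative accuracy with nearly linearly many values.

## A Detailed Proof of Lemma 1

Let $\mu$ be the law of $X$, let $\Lambda(v)=\log\mathbb Ee^{\langle v,X\rangle}$, and in this section let $\ell=\log(3d)$. Each interior point $x$ of the support is the mean of a unique exponential tilt $\mu^x$ of $\mu$, and $\mathrm{KL}(\mu^x\|\mu)=\Lambda^*(x)$.

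Let $\mathcal C_p$ be the set of such points with $\Lambda^*(x)\le p$. Convexity gives $t\mathcal C_p\subseteq\mathcal C_{tp}$ for $t\in[0,1]$. Testing the conjugate at $v=c\sqrt p\,x/|x|$ and using Proposition 1(c) gives

$$|x|\le C\sqrt p\qquad(x\in\mathcal C_p,\ p\le1).\tag{5}$$

**Step 1.** *If $1\le p\le2d$ and $x\in\mathcal C_p$, some log-concave $\nu$ has mean $x$, covariance at most $CI$, and $\mathrm{KL}(\nu\|\mu)\le Cp\ell$.*

Write $Y=X-x$. For $s>0$, consider the concave problem

$$\kappa(s)=\max_{\theta,\ Q\succeq0}\Big\{-\log\mathbb E e^{\langle\theta,Y\rangle-\langle Y,QY\rangle/2}-\tfrac s2\operatorname{tr}Q\Big\}.$$

The maximum is attained. Indeed, for small $a<\sqrt s$, the event $\{|Y|\le a,\ \langle\theta,Y\rangle\ge a|\theta|/2\}$ has probability bounded below uniformly in $\theta$. So the objective is at most a constant minus $a|\theta|/2+(s-a^2)\operatorname{tr}Q/2$.

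Let $\nu_s$ be the log-concave reweighting of $\mu$ defined by a maximizer. The optimality conditions say that $\nu_s$ has mean $x$ and covariance $\Sigma\preceq sI$, with $\Sigma Q=sQ$. Consequently $\mathrm{KL}(\nu_s\|\mu)=\kappa(s)$.

Let $j=\operatorname{rank}Q$, and let $\nu',\mu'$ be the marginal densities of $\nu_s,\mu$ on the range of $Q$. The covariance of $\nu'$ is $sI$, so Proposition 1(c) gives $\operatorname{tr}Q\le j/s$.

Integrating $\mu'((y+y_0)/2)\ge\sqrt{\mu'(y)\mu'(y_0)}$ over $y$ gives $\int\sqrt{\mu'}\le2^j(\sup\mu')^{-1/2}$. Also $\sup\mu'\ge(2\pi e)^{-j/2}$, because the Gaussian maximizes entropy. Jensen's inequality and Proposition 1(b) now give, for a universal $C_0$,

$$\kappa(s)\ge\mathrm{KL}(\nu'\|\mu')\ge-2\log\int\sqrt{\nu'\mu'}\ge\frac j2\log\frac s{C_0}.$$

The function $\kappa$ is convex, with subgradient $-\frac12\operatorname{tr}Q$. Thus, for almost every $s>C_0$,

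$$-\kappa'(s)\le\frac j{2s}\le\frac{\kappa(s)}{s\log(s/C_0)}.$$

Hence $\kappa(s)\log(s/C_0)$ is nondecreasing on $(C_0,\infty)$.

For unit $e$, the Donsker–Varadhan inequality gives $\mathbb E_{\mu^x}|\langle e,X\rangle|\le Cp$. By Proposition 1(c), the covariance of $\mu^x$ is at most $s_1I$, where $s_1=Cp^2\ge eC_0$. So $Q=0$ is optimal at $s_1$, and $\kappa(s_1)\le p$. It follows that $\kappa(eC_0)\le p\log(s_1/C_0)\le Cp\ell$. Take $\nu=\nu_{eC_0}$.

**Step 2.** *For $1\le p\le2d$, the set $\mathcal C_p$ contains a Euclidean net $\mathcal P_p$ of radius $r_p=C\ell^{3/2}\sqrt p$ and size at most $e^{Cp\ell}$.*

Let $\bar\kappa=Cp\ell$ be the bound from Step 1. Put $n=\lceil5e^{2\bar\kappa}\rceil$ and $\varrho=C_1\ell\sqrt{\log n}$. Suppose that $x_1,\dots,x_n\in\mathcal C_p$ have pairwise distances above $2\varrho$, and let $\nu_i$ be their measures from Step 1. Define

$$\|y\|'=\max_{i\ne k}\frac{|\langle y,x_i-x_k\rangle|}{|x_i-x_k|}.$$

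Proposition 1(a) and the bound on the maximum of $n^2$ Gaussians give $\mathbb E_{\nu_i}\|X-x_i\|'\le C\ell\sqrt{\log n}\le\varrho/2$ for large $C_1$.

The sets $E_i=\{y:\|y-x_i\|'\le\varrho\}$ are disjoint, and $\nu_i(E_i)\ge1/2$. Data processing gives $\bar\kappa\ge\frac12\log(1/\mu(E_i))-\log2$, so $\mu(E_i)\ge e^{-2\bar\kappa}/4$. These probabilities sum to more than one, a contradiction. A maximal $2\varrho$-separated subset is therefore the required net.

**Step 3: chaining.** Let $q$ range over $1,2,4,\dots,q_*$, where $d\le q_*<2d$. Put $\mathcal S_1=\mathcal P_1$ and, for $q\ge2$, $\mathcal S_q=(\mathcal P_q-2\mathcal P_{q/2})\cap3r_qB_2$. Define

$$N_0(v)=\sum_q\frac1q\max_{z\in\mathcal S_q}|\langle v,z\rangle|+\frac{r_{q_*}}{q_*}|v|.$$

By Step 2 and (5), $\mathbb EN_0(Z)\le C\sum_qr_q\sqrt{q\ell}/q+C\ell^{3/2}\le C\ell^3$.

Let $p=\Lambda^*(x)\ge1$, and let $\bar q$ be the largest index not exceeding $p$. For $q\le\bar q$, choose $\pi_q\in\mathcal P_q$ within $r_q$ of $qx/p\in\mathcal C_q$. Then $\pi_q-2\pi_{q/2}\in\mathcal S_q$, and

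$$\frac xp=\pi_1+\sum_{2\le q\le\bar q}\frac{\pi_q-2\pi_{q/2}}q+\Big(\frac xp-\frac{\pi_{\bar q}}{\bar q}\Big).$$

Either $\bar q=q_*$ or $\bar q>p/2$. In both cases,

$$\langle v,x\rangle\le pN_0(v)+C\ell^{3/2}\sqrt p\,|v|.$$

By (5), this also holds for $p<1$. Set $N=2N_0$. If $N(v)\le1$, then

$$\Lambda(v)=\sup_x\{\langle v,x\rangle-\Lambda^*(x)\}\le\sup_{p\ge0}\{C\ell^{3/2}\sqrt p\,|v|-p/2\}\le C\ell^3|v|^2.\qquad\square$$

## B Detailed Proof of Lemma 2

The tests give $M(\hat v)\le2A\bar R=1/\eta$, which proves the first claim. For the rest, imagine that all levels are computed before $I$ is drawn.

Put $O=\operatorname{osc}\phi$, $R=2O+S$ and $D=\max_{x\in K}|x|$. Then $\mathbb ER^2\le9S^2$ and $\bar R^2\le A\bar R^2\le S^2T$.

**Finite differences.** Since $B_2\subseteq K$, the function $\phi$ is $2O$-Lipschitz on $B_2/2$. The gradient $v^\star=\nabla\phi(u)$ exists almost surely. Convexity at $u$ gives, for $x\in K$,

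$$|v^\star|\le b(v^\star)\le R,\qquad\phi(0)-\phi(x)\le\langle v^\star,-x\rangle+R/T.\tag{6}$$

For unit $z$ and $\tau\le1/(4T)$, write $\delta(u)=[\phi(u+\tau z)-\phi(u)]/\tau$. Convexity gives $\delta(u-\tau z)\le\langle v^\star,z\rangle\le\delta(u)$. The laws of $u$ and $u-\tau z$ have total variation distance at most $4Td\tau$. Hence

$$\mathbb E_u|\partial(z)-\langle v^\star,z\rangle|\le16\,OTd\tau.$$

Let $a_j^\circ$ be $a_j$ with each $\partial(z)$ replaced by $\langle v^\star,z\rangle$, keeping the same $v_{j-1}$. Choose $\tau$, and then the tolerance for inexact values, small enough. Markov's inequality ensures that, with probability at least $1-1/(2T)$,

$$|a_j-a_j^\circ|\le S\min\{2^{-J}/(4A),\ 1/(DT)\}\quad\text{for all }j.\tag{7}$$

These choices depend only on known quantities.

**Recovery.** Fix $j<J$ and condition on $e=v^\star-v_{j-1}$. Splitting the fresh Gaussians along $e$ shows that $a_j^\circ-v^\star$ has the law of

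$$\Big(\frac W{k_j}-1\Big)e+\frac{\sqrt W\,|e|}{k_j}P_{e^\perp}Z,$$

where $W$ is chi-square with $k_j$ degrees of freedom and is independent of $Z$. Apply (2), chi-square concentration and Gaussian concentration. With probability at least $1-1/(2T)$,

$$M(a_j^\circ-v^\star)\le CA\sqrt{\ell/k_j}\,|v^\star-v_{j-1}|\le\tfrac1{10}2^{-j/2}|v^\star-v_{j-1}|\quad\text{for all }j<J.\tag{8}$$

Let $\mathcal E$ be the event that (7) and (8) hold. We claim that on $\mathcal E$, for $0\le j\le J$,

$$b(v_j)\le2R,\qquad M(v_j-v^\star)\le3\cdot2^{-j}R,\qquad|v_j-v^\star|\le3\cdot2^{-j/2}R.\tag{9}$$

The third bound holds at $j=-1$ by (6). Suppose it holds at $j-1$, with $j<J$. Then (2), (7) and (8) give $M(a_j-v^\star)\le2^{-j}R$. Comparing $v_j$ with $v^\star$ in its defining minimization yields

$$M(v_j-a_j)+2^{-j}b(v_j)\le2^{1-j}R.$$

This proves the first two bounds, and (3) gives the third. For $j=J$, we have $a_J^\circ=v^\star$, so (2), (7) and (3) suffice.

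**Second moment.** On $\mathcal E$, (9) gives $\sum_j|v_j-v_{j-1}|^2/p_j\le C\ell R^2$. Off $\mathcal E$, any returned increment satisfies $|v_j-v_{j-1}|^2\le2^{1-j}A\bar R^2$, by the tests and (3). So $\mathbb E_I|\hat v|^2\le C\ell S^2T$ there. Since $\mathbb P(\mathcal E^c)\le1/T$, we obtain $\mathbb E|\hat v|^2\le C\ell S^2$.

**Bias.** By telescoping, $\bar v=\mathbb E_I\hat v$ is the last iterate before the first failed test, or $v_J$ if none fails. Thus $b(\bar v)\le\bar R$, and always

$$\phi(0)-\phi(x)\le\langle\bar v,-x\rangle+R+\bar R.$$

On $\mathcal E$, (9) gives $M(v_j-v_{j-1})\le9\cdot2^{-j}AR$. For $j=0$ this uses $M(v^\star)\le2AR$. If also $R\le\bar R/9$, all levels pass, and (6) and (7) give

$$\phi(0)-\phi(x)\le\langle\bar v,-x\rangle+2R/T.$$

The two exceptional events contribute

$$\mathbb E[(R+\bar R)\mathbf 1_{\mathcal E^c}]\le4S/\sqrt T,\qquad\mathbb E[(R+\bar R)\mathbf 1_{R>\bar R/9}]\le90\,\mathbb ER^2/\bar R\le C\eta\ell^3S^2.\qquad\square$$

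## C Detailed Proof of Theorem 1

Put $G_t=\Sigma_t^{-1/2}\hat v_t$. Since $N(\eta\hat v_t)\le1$, Lemma 1 applied to the isotropic image of $\mu_{\theta_t}$ gives

$$\Psi(\theta_{t+1})-\Psi(\theta_t)\le-\eta\langle G_t,x_t\rangle+C\ell^3\eta^2|\hat v_t|^2.$$

Fix $x^\circ\in K$ and let $x=(1-1/T)x^\circ+x_1/T$. This is the centroid of $(1-1/T)x^\circ+K/T$, which occupies a fraction $T^{-d}$ of $K$. Jensen's inequality on this subset gives $\Psi(\theta)\ge\langle\theta,x\rangle-d\log T$. Summing over $t$,

$$\sum_t\langle G_t,x_t-x\rangle\le\frac{d\ell}\eta+C\eta\ell^3\sum_t|\hat v_t|^2.$$

Apply Lemma 2 conditionally in each round, and use $\bar\phi(x)\le\bar\phi(x^\circ)+S/T$. By convexity,

$$\mathbb E\bar\phi(\bar x)-\bar\phi(x^\circ)\le\frac{d\ell}{\eta T}+C\eta\ell^4S^2+\frac{CS}{\sqrt T}\le CS\ell^{5/2}\sqrt{d/T}.$$

For $T=\lceil Cd\epsilon^{-2}\log^5(3d/\epsilon)\rceil$ this is at most $\epsilon S/2$. The expected number of evaluations is $O(T\ell^8)$.

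To obtain a deterministic budget, draw all levels in advance. Redraw them until their total cost is at most twice its mean. This conditions on an event of probability at least $1/2$, so it at most doubles the expectation of the nonnegative error $\bar\phi(\bar x)-\inf_K\bar\phi$. $\square$

## D Detailed Proof of Theorem 2

In this section, constants may depend on $L,\mu_g,\sigma,\Delta$. Define

$$z^*(x,y)=[\nabla^2_{yy}g(x,y)]^{-1}\nabla_yf(x,y),\qquad\bar\nabla(x,y,z)=\nabla_xf(x,y)-\nabla^2_{xy}g(x,y)z.$$

Implicit differentiation gives $\nabla F(x)=\bar\nabla(x,y^*,z^*(x,y^*))$ at $y^*=y^*(x)$. Also $|z^*|\le r_z$.

Strong convexity gives $|y^*(x)-y^*(x')|\le(L/\mu_g)\|x-x'\|$. The identity $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$ shows that $z^*$ is $C$-Lipschitz. The map $\bar\nabla$ is $C$-Lipschitz into $\|\cdot\|_*$ on $|z|\le r_z$. Therefore $L_F\le C$, $\|\nabla F\|_*\le\Gamma$, and

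$$\|\bar\nabla(x,y,z)-\nabla F(x)\|_*\le C\big(|y-y^*(x)|+|z-z^*(x,y)|\big).\tag{10}$$

**Finite differences.** Two values approximate a directional derivative of a sample. At $\mathbf x=(x,y)$, four values approximate $\nabla^2g(\mathbf x;\zeta)[e,e']$ through

$$\tau^{-2}\big[g(\mathbf x+\tau e+\tau e';\zeta)-g(\mathbf x+\tau e;\zeta)-g(\mathbf x+\tau e';\zeta)+g(\mathbf x;\zeta)\big].$$

For bounded directions, Assumption 3 bounds both root mean square errors by $C\bar L\tau$. They can be made arbitrarily small without further queries. So one value of (4) costs six queries, and one stochastic gradient in steps 1 and 2 costs $O(d_2)$.

**Steps 1 and 2.** Both problems are $\mu_g$-strongly convex and $L$-smooth, with gradient variance at most $C$. The second has its unconstrained minimizer in $r_zB_2$.

Use step sizes $\beta_k=2/(\mu_g(k+k_0))$, with $k_0$ chosen so that $\beta_k\le\mu_g/(6L^2)$. Keep the mean squared finite-difference error below $\beta_k$. The mean squared distance $e_k$ to the solution then satisfies

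$$e_{k+1}\le(1-\mu_g\beta_k)e_k+C\beta_k^2,\qquad\text{so}\qquad e_k\le C(1+e_0)/k.$$

Since $\|x^{t}-x^{t-1}\|\le r$, induction on $t$ gives $e_0\le C$ for every warm start. By (10), $O(\epsilon^{-2})$ steps ensure

$$\mathbb E\|\bar\nabla(x^t,y^t,z^t)-\nabla F(x^t)\|_*\le\epsilon/8.$$

**Step 3.** The random vector in (4) has mean $\bar\nabla(x^t,y^t,z^t)$, and its dual norm has second moment at most $\Gamma^2$. Theorem 1 therefore applies on $K_t$ with $S=4\Gamma r$ and relative accuracy $\epsilon/(16\Gamma)$. If $K_t$ is a single point, we return that point.

Every minimizer of $\langle\nabla F(x^t),\cdot\rangle+h$ over $B_t$ lies in $K_t$, because the linear term varies by at most $2\Gamma r$. Comparing $x^{t+1}$ with such a minimizer and using smoothness,

$$\mathbb E[\Phi(x^{t+1})-\Phi(x^t)]\le-r\,\mathbb E\chi_r(x^t)+2r\cdot\frac\epsilon8+\frac{\epsilon r}4+\frac{L_Fr^2}2=-r\,\mathbb E\chi_r(x^t)+\frac{3\epsilon r}4.$$

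Summing gives $\mathbb E\chi_\epsilon(\hat x)\le\mathbb E\chi_r(\hat x)\le\Delta/(rT')+3\epsilon/4\le\epsilon$. There are $O(\epsilon^{-2})$ iterations, and each costs $O((d_1\log^{13}(3d_1/\epsilon)+d_2)\epsilon^{-2})$ queries. $\square$

## E Detailed Proof of Theorem 3

Take $g=|y|^2/2$ without noise, and let $f$ depend only on $x$. Start at $x^1=0$, $y^0=0$. We use the coordinates of Proposition 1(e).

### E.1 Construction

Let $2^H$ be the largest power of two not exceeding $c\ell^{-11}\epsilon^{-2}$, so that $1\le H\le3\ell$. Consider the complete binary tree of height $H$. Leaves have height $0$, the root is $o$, and a node $v$ has left child $v0$ and right child $v1$.

For each height $s$, reserve two coordinate blocks of dimension $n=\lfloor d_1/(2H+2)\rfloor$. One is shared by all left nodes of that height, and the other by all right nodes. The root counts as a left node. For $v$ of height $s$, let $x_{[v]}$ be $2^{-s/2}$ times the projection of $x$ onto the block of $v$.

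Give each node an independent *key* $u_v\sim\mathcal N(0,I/n)$ in its block. By (2), its norm and dual norm have expectation at most $C\ell^{3/2}$. Put $\lambda=C\ell^2$. Gaussian concentration and $n\ge C\ell$ show that, with probability at least $0.9$,

$$\tfrac34\le|u_v|^2\le4,\qquad\|u_v\|\le\lambda,\qquad\|u_v\|_*\le\lambda\qquad\text{for all }v.\tag{11}$$

We assume (11) until Section E.4. Define the following sets, which do not depend on the keys:

$$\mathcal X_0=\{x:|x_{[v]}|\le2,\ \|x_{[v]}\|\le\lambda\ \ \forall v\},\qquad\mathcal U_0=\{x:|x_{[v]}|<4\ \ \forall v\}.$$

Fix smooth nondecreasing functions $w,\omega:\mathbb R\to[0,1]$ with bounded first and second derivatives such that:

- $w=0$ on $(-\infty,1/4]$ and $w=1$ on $[1/2,\infty)$;
- $\omega=0$ on $(-\infty,1/8]$ and $\omega'\ge1$ on $[1/4,1/2]$.

Put $a_v=\langle u_v,x_{[v]}\rangle\in[-8,8]$, $w_v=w(a_v)$, $\omega_v=\omega(a_v)$ and $\varphi(a)=(a+8)/16$. For $v$ of height $s$, define recursively

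$$V_v=(1-w_v)W_v+U_v,\qquad U_v=(2s+1)2^sw_v+2^s\omega_v,$$

$$W_v=\begin{cases}\varphi(a_v),&s=0,\\ V_{v0}+w_{v0}V_{v1}+2^sw_{v0}w_{v1}\varphi(a_v),&s\ge1.\end{cases}$$

Let $V=V_o$. Induction gives $0\le W_v\le(2s+1)2^s$ and $0\le V_v\le(2s+2)2^s$. It also shows that these functions are nondecreasing in all the variables $a_{v'}$.

A sample consists of independent vectors $\xi_v\sim\mathcal N(0,\beta^2I/n)$, one for each leaf, in that leaf's block. Here $\beta^2=c\ell^{-8}\epsilon^{-2}$. The sampled function $V(\cdot;\xi)$ replaces each leaf value $W_v$ by $\varphi(\langle u_v+\xi_v,x_{[v]}\rangle)$.

Finally, let $\gamma=C\ell^8\epsilon$ and $\alpha=256\lambda\gamma\epsilon$, and set

$$f(x;\xi)=-\alpha V(x/\gamma;\xi),\qquad\mathcal X=\gamma\mathcal X_0,\qquad\mathcal U=\gamma\mathcal U_0.$$

The constants are chosen in the order $\lambda$, then $\gamma$, then $H$ and $\beta$.

### E.2 Verification of the Assumptions

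Define $q_o=1-w_o$, $q_{v0}=q_v(1-w_{v0})$ and $q_{v1}=q_vw_{v0}(1-w_{v1})$. Unrolling the recursion gives $V=U_o+\sum_vq_vG_v$. Here $G_v=\varphi(a_v)$ at leaves, and elsewhere

$$G_v=U_{v0}+w_{v0}U_{v1}+2^sw_{v0}w_{v1}\varphi(a_v).$$

Differentiate along a direction of norm at most one. At height $s$, we have $|a_v'|\le\lambda_s:=\lambda2^{-s/2}$. Hence $|G_v^{(j)}|\le C\ell2^s\lambda_s^j$ for $j\le2$, and the same holds for $U_o$.

Let $m_s^{(j)}$ be the sum of $|q_v^{(j)}|$ over the nodes of height $s$. The factors $1-w_{v0}$ and $w_{v0}(1-w_{v1})$ are nonnegative and sum to at most one. The product rule therefore gives

$$m_s^{(0)}\le1,\qquad m_s^{(1)}\le m_{s+1}^{(1)}+C\lambda_s,\qquad m_s^{(2)}\le m_{s+1}^{(2)}+C\lambda_sm_{s+1}^{(1)}+C\lambda_s^2.$$

Summing geometric series yields $m_s^{(j)}\le C\lambda_s^j$. It follows that

$$0\le V\le C\ell2^H,\qquad|V'|\le C\ell\lambda2^{H/2},\qquad|V''|\le C\ell^2\lambda^2.$$

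After scaling, $f$ has range at most $C\alpha\ell2^H$ and gradient norm at most $C\ell\lambda^2\epsilon2^{H/2}$. By polarization, its Hessian norm is at most $C\ell^2\lambda^3\epsilon/\gamma$. All three are at most one.

The noise is $V(x;\xi)-V(x)=\frac1{16}\sum_{\text{leaves}}q_v\langle\xi_v,x_{[v]}\rangle$, which has mean zero. Let

$$\Xi=\max_v\|\xi_v\|_*+\lambda\max_v|\xi_v|.$$

On $\mathcal U_0$, the first derivative of the noise is at most $C\Xi$ and the second is at most $C\lambda\Xi$. As in (11), $\mathbb E\Xi^2\le C\lambda^2\beta^2$. So the gradient variance of $f$ is at most $C\lambda^4\epsilon^2\beta^2\le1$. We may take $\bar L=1/\epsilon$, since $C\alpha\lambda^2\beta/\gamma^2\le1/\epsilon$.

### E.3 Stationarity Requires the Root Key

Let $x\in\mathcal X_0$ have $a_o<1/2$. Descend from the root as follows. Stop at $v$ if $a_v\ge1/4$, or if $v$ has no child with $a<1/2$. Otherwise move to the leftmost such child.

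Let $v$, of height $s$, be the final node. Then $a_v<1/2$. Its strict ancestors have $w=0$, and every left sibling of a node on the path has $w=1$. Thus $V_v$ enters $V$ with coefficient one. By monotonicity,

$$\partial V/\partial a_v\ge\partial V_v/\partial a_v\ge2^s/16.$$

The last bound comes from $\omega'$ if $a_v\ge1/4$, and from $\varphi'$ otherwise.

Any other node $v'$ sharing the block of $v$ is a strict descendant of a sibling $v''$ of a strict ancestor of $v$. The variable $a_{v'}$ enters $V$ only through $W_{v''}$, whose coefficient $q_{v''}$ is zero. Hence $\partial V/\partial a_{v'}=0$.

Put $e=u_v-x_{[v]}$. Then $\|e\|\le2\lambda$, and $x+te\in\mathcal X_0$ for $t\in[0,1]$. Moreover,

$$\langle\nabla V(x),e\rangle\ge\frac{2^s}{16}\,2^{-s/2}\big(|u_v|^2-a_v\big)\ge\frac1{64}.$$

Taking $t=\epsilon/(2\lambda\gamma)$ gives

$$\chi_\epsilon(\gamma x)\ge\frac{\alpha}{128\lambda\gamma}=2\epsilon.\tag{12}$$

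### E.4 The Root Key Stays Hidden

We now work under the unconditioned Gaussian law of the keys. Fix the algorithm's internal randomness, rescale its queries by $1/\gamma$, and count its output as one more query. Let $m=\lfloor c_1n\beta^2\rfloor$ for a small constant $c_1$, and suppose there are at most $2^Hm$ queries.

Order the nodes in post-order: left subtree, right subtree, parent. Let $v_1,\dots,v_{2^H}$ be the leaves in this order. Split the queries into phases of length $m$. In phase $i$, a *modified oracle* sets $w_v=\omega_v=0$ for $v_i$ and for all later nodes.

At a strict ancestor $v$ of $v_i$, the modified recursion reads $V_v=V_{v0}$ or $V_v=V_{v0}+w_{v0}V_{v1}$, according to whether $v_i$ lies on the left or the right. So an answer in phase $i$ depends only on the query, the keys and noise of earlier nodes, and the single number

$$\langle u_{v_i}+\xi_{v_i},x_{[v_i]}\rangle.\tag{13}$$

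Earlier phases do not depend on $u_{v_i}$ or on its noise.

Run the algorithm against the modified oracle and consider phase $i$. Condition on all variables of earlier nodes and on the numbers (13) from the preceding queries of this phase. These numbers are adaptively chosen linear measurements of jointly Gaussian vectors. By successive Gaussian conditioning, $u_{v_i}$ has posterior $\mathcal N(\hat u,\Sigma)$ with

$$\Sigma^{-1}=n\Big(I+\beta^{-2}\sum_jP_j\Big).$$

Here $P_j$ projects onto the span of the vectors used with sample $j$ in this phase, so $\sum_j\operatorname{tr}P_j\le m$. The matrix $B=I/n-\Sigma$ therefore satisfies $0\preceq nB\preceq I$ and $\operatorname{tr}(nB)\le m/\beta^2\le c_1n$.

The tower property for $e^{\langle z,u_{v_i}\rangle}$ gives $\mathbb E\exp(\langle z,\hat u\rangle-\frac12\langle z,Bz\rangle)=1$ for every $z$. Integrating over $z\sim\mathcal N(0,nI)$,

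$$1=\mathbb E\Big[\det(I+nB)^{-1/2}\exp\big(\tfrac12\langle\hat u,(B+I/n)^{-1}\hat u\rangle\big)\Big]\ge e^{-c_1n/2}\,\mathbb Ee^{n|\hat u|^2/4}.$$

For small $c_1$, this gives $\mathbb P(|\hat u|>1/64)\le e^{-cn}$.

At the next query, $a_{v_i}$ is conditionally Gaussian, with mean at most $4|\hat u|$ and variance at most $16/n$. Hence $\mathbb P(a_{v_i}>1/8)\le2e^{-cn}$. Later keys are independent of the query, so the same bound holds for them.

There are at most $e^{C\ell}$ pairs of a query and a node, and $n\ge C'\ell$ with $C'$ as large as needed. So with probability at least $0.9$, every query in every phase $i$ has $a_v\le1/8$ for $v_i$ and all later nodes. On this event the modified and true oracles give identical answers, by induction on the queries. Since the root comes last, the output has $a_o\le1/8$.

With probability at least $0.8$, this event and (11) both hold. By (12) and averaging, some fixed keys satisfying (11) give $\mathbb E\chi_\epsilon(\hat x)\ge1.6\,\epsilon$. Finally,

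$$2^Hm-1\ \ge\ c\,\ell^{-11}\epsilon^{-2}\cdot\frac{d_1}{\ell}\cdot\ell^{-8}\epsilon^{-2}\ =\ c\,d_1\epsilon^{-4}\ell^{-20}.\qquad\square$$
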